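# A Darling–Erdős theorem for change in the mean under arbitrary heteroscedasticity, with no moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csörgő and Hu (2013) test for a change in the mean with the largest of the Welch two-sample statistics. They obtain its Gumbel limit for i.i.d. observations from a part of the domain of attraction of the normal law. We determine the worst-case null behavior of this statistic when only sign symmetry is assumed. The scales, the tails and the dependence between the magnitudes of the observations are arbitrary. The worst case is again a Gumbel law, shifted by exactly $\log 2$. For i.i.d. observations no shift is needed, uniformly over all symmetric distributions. Without symmetry, under a Lyapunov condition, we find all the limit laws that unequal variances can produce. For tails of Cauchy type we obtain log chi-square and half-normal limits.

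## 1. Introduction and main results

Let $X_1,\dots,X_n$ be observations taken in time order. The null hypothesis $H_0$ says that they have a common center $\mu$. The alternative says that the center shifts once, at an unknown time. Write $S_k=X_1+\dots+X_k$ and $V_k^2=X_1^2+\dots+X_k^2$. Csörgő and Hu (2013) compare the observations before and after time $k$ through

$$
T_{k,n}=\frac{\frac{S_k}{k}-\frac{S_n-S_k}{n-k}}{\sqrt{\frac{\sum_{i\le k}(X_i-S_k/k)^2}{k(k-1)}+\frac{\sum_{i>k}(X_i-(S_n-S_k)/(n-k))^2}{(n-k)(n-k-1)}}},\qquad 2\le k\le n-2,
$$

and reject $H_0$ when $M_n^*=\max_{2\le k\le n-2}T_{k,n}$ is large. We read $0/0$ as $0$. Put

$$
a(y)=(2\log\log y)^{1/2},\qquad b(y)=2\log\log y+\tfrac12\log\log\log y-\tfrac12\log\pi .
$$

Their result, in the manner of Darling and Erdős (1956), is

$$
P\big(a(n)M_n^*-b(n)\le t\big)\to\exp(-e^{-t}).\tag{1.1}
$$

It is stated for i.i.d. copies of a variable $X$ such that either $EX^2\log\log(|X|+e)<\infty$, or the truncated variance is smooth and grows at most like a power of the logarithm. It builds on the theorem of Csörgő, Szyszkowicz and Wang (2003) for $\max_{k\le n}S_k/V_k$.

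Now $T_{k,n}$ is Welch's statistic, which is designed for samples of different scales. It is therefore natural to ask how far the test remains valid when nothing is known about scales or tails.

For a single $t$-statistic, such questions were studied by Efron (1969) under sign symmetry, and by Bakirov and Székely (2006) and Ibragimov and Müller (2016) for normal observations with unequal variances. Change-point limit theorems that allow unequal variances assume finite moments and a structured variance profile (Górecki, Horváth and Kokoszka (2018); Horváth, Rice and Zhao (2023)). Those for stable tails concern CUSUM statistics of i.i.d. data (Aue, Berkes and Horváth (2008); Berkes, Horváth and Schauer (2011)). Arbitrary scales can also be handled by replacing the data with signs, as in Fryzlewicz (2024).

Self-normalization alone does not give a bound of Darling–Erdős order under arbitrary scales. For suitably weighted random signs, $\max_{k\le n}S_k/V_k$ is of order $(\log n)^{1/2}$. Our aim is to show that the maximal Welch statistic does obey such a bound, and to find the sharp one.

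Let $k_n$ be integers with $k_n\to\infty$, however slowly, and $N:=n/k_n\to\infty$. Put

$$
\mathcal K=\{k_n,\dots,n-k_n\},\qquad M_n=\max_{k\in\mathcal K}T_{k,n},\qquad G_n=a(N)M_n-b(N).
$$

Let $\mathcal S_n$ be the set of laws of $(X_1,\dots,X_n)$ such that, for some $\mu$, the vector $(\pm(X_1-\mu),\dots,\pm(X_n-\mu))$ has the same law for all $2^n$ choices of signs. This includes all independent observations that are symmetric about a common point. It also includes GARCH sequences with symmetric innovations, whether stationary or explosive. Our main result is the following.

**Theorem 1.1.** *For every $t\in\mathbb R$,*

$$
\lim_{n\to\infty}\ \sup_{P\in\mathcal S_n}P(G_n>t)=1-\exp(-2e^{-t}).
$$

*The limit is unchanged if the supremum is restricted to independent normal observations.*

For identically distributed independent observations, the factor 2 disappears.

**Theorem 1.2.** *Let $\mathcal E_n$ consist of the exchangeable laws in $\mathcal S_n$. For every $t\in\mathbb R$,*

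$$
\lim_{n\to\infty}\ \sup_{P\in\mathcal E_n}P(G_n>t)=1-\exp(-e^{-t}).
$$

*Moreover, for i.i.d. observations from any continuous symmetric distribution,*

$$
\limsup_{n\to\infty}P\big(a(n)M_n^*-b(n)>t\big)\le1-\exp(-e^{-t}).\tag{1.2}
$$

We next drop symmetry and find the null distribution itself. Let $X_i=\mu+\sigma_ie_i$, where the $e_i$ are independent, $Ee_i=0$, $Ee_i^2=1$ and $E|e_i|^p\le K$ for fixed $p\in(2,4]$ and $K$. Both $\sigma_i\ge0$ and the law of $e_i$ may depend on $n$. By scale invariance we take $\sum_i\sigma_i^2=1$. Put

$$
v_k^2=\sum_{i\le k}\sigma_i^2,\quad w_k^2=1-v_k^2,\quad r_k=\frac{k}{n-k},\quad c_k=\frac{a(N)r_k}{v_k},\quad c_k'=\frac{a(N)}{r_kw_k},\tag{1.3}
$$

and $g(c,z)=-cz-c^2/2$. Below, $\xi$ is standard normal, $G$ is standard Gumbel, and the two are independent.

**Theorem 1.3.** *Assume that $v_{k_n}w_{n-k_n}>0$ and*

$$
\Delta_n:=\sum_{i=1}^n\Big\{\frac{\sigma_i^p}{(v_i\vee v_{k_n})^p}+\frac{\sigma_i^p}{(w_{i-1}\vee w_{n-k_n})^p}\Big\}=o\big((\log\log N)^{-6}\big).\tag{1.4}
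$$

(a) *For every $t$, we have $P(G_n\le t)-E\exp\{-e^{-t}\Lambda_n(\xi)\}\to0$, where*

$$
\Lambda_n(z)=\frac1{2\log N}\sum_{k\in\mathcal K}\Big\{\frac{\sigma_k^2}{v_k^2}e^{g(c_k,z)}+\frac{\sigma_{k+1}^2}{w_k^2}e^{g(c_k',-z)}\Big\}.
$$

(b) *Every subsequence has a further subsequence along which $G_n$ converges in distribution, on $[-\infty,\infty)$, to*

$$
G+\log\Big(\int e^{-c\xi-c^2/2}\,\nu(dc)+\int e^{c\xi-c^2/2}\,\nu'(dc)\Big),\tag{1.5}
$$

*where $\nu,\nu'$ are measures on $[0,\infty)$, each of mass at most one. If $k_n\ge(\log\log N)^7$, then every law (1.5) is the limit for some normal observations satisfying (1.4).*

Without (1.4), any skewness of the errors destroys the bound of Theorem 1.1.

**Proposition 1.1.** *Let the $e_i$ be i.i.d. with mean zero, and suppose that $E\exp(\lambda e_1-\lambda^2e_1^2/2)>1$ for some real $\lambda$. This holds whenever $E|e_1|^3<\infty$ and $Ee_1^3\ne0$. Then there are scales $\sigma_i=\sigma_{i,n}\ge0$ such that $G_n\xrightarrow{P}\infty$ for $X_i=\sigma_ie_i$.*

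Our last result shows that (1.2) can be strict, and that it too can fail without symmetry.

**Theorem 1.4.** *Let the observations be i.i.d. copies of a continuously distributed $X$.*

(a) *Suppose that $X$ is symmetric about $\mu$ and $yP(X-\mu>y)=c+o(1/\log\log y)$ as $y\to\infty$, with $c>0$. Then, with $L=\log\log n$,*

$$
\frac{2L}{(M_n^*)^2}-\log L-\log\log L\ \xrightarrow{d}\ \log\frac{2}{e\,\xi^2}.
$$

(b) *Suppose that $yP(X>y)\to c_+$ and $yP(X<-y)\to c_-$, where the limits are finite and unequal. Then*

$$
\frac{M_n^*}{\log n}\ \xrightarrow{d}\ \Big(\frac2\pi\Big)^{1/2}\frac{|c_+-c_-|}{c_++c_-}\,|\xi| .
$$

**Remark 1.** By Theorem 1.1, adding $\log2$ to $b(N)$ gives a test whose worst-case size over $\mathcal S_n$ tends to the nominal level. No smaller correction does so. The critical value for $M_n$ moves by only $(\log 2)/a(N)\to0$. If $k_n=\lceil\sqrt n\,\rceil$, the corrected critical values are asymptotically equivalent to those of (1.1).

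**Remark 2.** The factor 2 arises as follows. Because of the second term in its denominator, $T_{k,n}$ can follow $S_k/V_k$ (with $\mu=0$) only while $V_k/V_n$ is at least of order $k/n\ge1/N$. Thus $\log V_k$ has an effective range of length at most $\log N$, compared with $\frac12\log N$ for equal variances.

**Remark 3.** Some trimming is needed for a uniform result. If $X=\pm1$ with equal probabilities, then $X_1=X_2=1$ with probability $1/4$, and on this event $T_{2,n}$ is of order $\sqrt n$. For the same reason, (1.1) needs an assumption that excludes such ties.

We leave one question open.

**Question 1.** Suppose that the $e_i$ are i.i.d. and $E\exp(\lambda e_1-\lambda^2e_1^2/2)\le1$ for all $\lambda$. Does the upper bound of Theorem 1.1 hold uniformly over all scales $\sigma_i$?

## 2. Proofs of Theorems 1.1–1.3

We take $\mu=0$ and fix $t$. With $\varphi$ the standard normal density, put

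$$
L=\log\log N,\qquad \delta=L^{-1/4},\qquad x=\frac{t+b(N)}{a(N)},\qquad q=x\varphi(x).
$$

Then $x^2\sim2L$ and $q\log N\to e^{-t}$. A change of $x$ by $o(1/x)$, or of $\log N$ by a factor $1+o(1)$, amounts to a change of $t$ by $o(1)$.

Let $D_k=(kV_k^2-S_k^2)/(k-1)$, and let $D_k'$ be the same quantity for the sample $X_{k+1},\dots,X_n$. Then

$$
T_{k,n}=\frac{S_k-r_k(S_n-S_k)}{(D_k+r_k^2D_k')^{1/2}}.\tag{2.1}
$$

By *reflection* we mean the substitution $X_i\mapsto-X_{n+1-i}$. It interchanges $T_{k,n}$ and $T_{n-k,n}$.

In the next three lemmas the $X_i$ are independent and centered, with variances $\sigma_i^2$ summing to one. All estimates are uniform in their laws. In the notation (1.3), let

$$
U_k=\frac{S_k-r_k(S_n-S_k)}{(v_k^2+r_k^2w_k^2)^{1/2}},
$$

$$
F=\{k\in\mathcal K:1/N<v_k\le\delta\},\qquad F'=\{k\in\mathcal K:1/N<w_k\le\delta\}.
$$

Note that $1/N\le r_k\le N$ on $\mathcal K$. Put

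$$
k_-=\max\{k\ge0:v_k\le\delta\},\qquad k_+=\min\{k\le n:w_k\le\delta\},\qquad Z=S_{k_+}-S_{k_-}.
$$

For large $n$ we have $k_-<k_+$ and $1-2\delta^2\le EZ^2\le1$. Also $(X_i)_{i\le k_-}$, $Z$ and $(X_i)_{i>k_+}$ are independent. Reflection changes $Z$ to $-Z$.

Fix $A,Q>0$ and write $g_Q=\max(g,-Q)$. For $|z|\le A$, both $g_Q(c,z)$ and $e^{g(c,z)}$ are bounded Lipschitz functions of $\log c$, uniformly in $z$.

**Lemma 2.1.** *There are numbers $\varepsilon_n\to0$ such that the following statements and their reflections hold on $\{|Z|\le A\}$, outside an event of probability $o(1)$.*

(i) *$U_k\le x$ for all $k\in\mathcal K\setminus(F\cup F')$.*

(ii) *If $k\in F$ and $U_k>x$, then $S_k/v_k>x-(g_Q(c_k,Z)+\varepsilon_n)/x$.*

(iii) *If $k\in F$, $g(c_k,Z)\ge-Q$ and $S_k/v_k>x-(g(c_k,Z)-\varepsilon_n)/x$, then $U_k>x$.*

**Proof.** By Kolmogorov's inequality, the bounds

$$
\max_k|S_k|\le L^{1/8},\qquad\max_{k\le k_-}|S_k|\le\sqrt\delta,\qquad\max_{k:\,v_k\le1/N}|S_k|\le\frac{x}{3N}
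$$

and their reflections hold with probability $1-o(1)$. We work on this event. If $v_k,w_k>\delta$, then $|U_k|\le2L^{1/8}/\delta<x$.

If $k\le k_-$, then $|S_n-S_k-Z|\le3\sqrt\delta$, and $U_k>x$ is equivalent to

$$
S_k>x(v_k^2+r_k^2w_k^2)^{1/2}+r_k(S_n-S_k).\tag{2.2}
$$

The right side is at least $r_k(xw_k-A-1)\ge x/(2N)$. Hence (2.2) fails when $v_k\le1/N$. Together with reflection, this proves (i).

For $k\in F$, put $\hat c=xr_k/v_k=(1+o(1))c_k$. Then (2.2) becomes

$$
x(S_k/v_k-x)>\Psi(\hat c)+\hat c\,(S_n-S_k),\qquad\Psi(c)=x^2\big\{(1+c^2w_k^2/x^2)^{1/2}-1\big\}.
$$

Here $\Psi(c)\to c^2/2$ locally uniformly, and $\Psi(c)/c$ is increasing by convexity. Choose $C_0=C_0(A,Q)$ large. For $c_k\le C_0$, the right side equals $-g(c_k,Z)+o(1)$. For $c_k>C_0$, both the right side and $-g(c_k,Z)$ exceed $Q$. This gives (ii) and (iii). $\square$

The next lemma uses the method of mixtures of Robbins and Siegmund (1970); see also de la Peña, Klass and Lai (2004).

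**Lemma 2.2.** *Assume that $Ee^{\lambda X_i}\le e^{\lambda^2\sigma_i^2/2}$ for all $\lambda$ and $i$. Let $J$ be a set of indices with $v_k>0$, and let $|h_k|\le C$ for $k\in J$. Put*

$$
\omega(s)=\max\{e^{h_k}:k\in J,\ |s-\log v_k|\le\delta\},\qquad\max\emptyset=0.
$$

*Then, with $o(1)$ uniform in $J$ and $(h_k)$,*

$$
P\big(S_k/v_k>x-h_k/x\text{ for some }k\in J\big)\le(1+o(1))\,q\int\omega(s)\,ds.\tag{2.3}
$$

*Also, there is an absolute constant $C_1$ such that, for $y\ge1$ and $v_m>0$,*

$$
P\Big(\max_{m\le k\le m'}S_k/v_k>y\Big)\le C_1\big(2+\log(v_{m'}/v_m)\big)\,ye^{-y^2/2}.\tag{2.4}
$$

**Proof.** The process

$$
\Pi_k=\int\omega(s)\exp\big(xe^{-s}S_k-x^2e^{-2s}v_k^2/2\big)\,ds
$$

is a nonnegative supermartingale with $\Pi_0=\int\omega$. Suppose that $S_k/v_k>y_k:=x-h_k/x$ for some $k\in J$. Since $\delta\to0$ and $x\delta\to\infty$,

$$
\Pi_k\ge e^{h_k+y_k^2/2}\int_{-\delta}^{\delta}e^{-(xe^s-y_k)^2/2}\,ds=\frac{1+o(1)}{q}.
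$$

The maximal inequality gives (2.3). For (2.4), repeat the argument with $y,1,0$ in place of $x,\delta,h_k$. $\square$

The same proof applies to a Brownian motion $W(v^2)$, with $v$ ranging over an interval.

Now define

$$
I=\bigcup_{k\in F}[\log v_k-\delta,\log v_k+\delta],\qquad I'=\bigcup_{k\in F'}[\log w_k-\delta,\log w_k+\delta],
$$

and let $|I|,|I'|$ be their Lebesgue measures. Both are at most $\log N+2\delta$.

**Lemma 2.3.** *If $X_i=\pm\sigma_i$ with equal probabilities, then, uniformly in $(\sigma_i)$,*

$$
P(M_n\le x)\ge\exp\{-q(|I|+|I'|)\}-o(1).
$$

**Proof.** We first prove this with $\max_{\mathcal K}U_k$ in place of $M_n$. Fix $|z|\le A$. Let $h_k=g_Q(c_k,z)+\varepsilon_n$, and let $\omega$ correspond to $J=F$.

Split $F$ into the sets $F_j=\{k\in F:-j\le\log v_k<-j+1\}$, with corresponding functions $\omega_j$. At most two of the $\omega_j(s)$ are nonzero, and two are nonzero only if $s$ is within $\delta$ of an integer. Hence

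$$
\sum_j\int\omega_j\le\int\omega+O(\delta\log N).
$$

The events $\{S_k/v_k\le x-h_k/x\text{ for all }k\in F_j\}$ are decreasing in the independent variables $X_i$. By the inequality of Harris (1960), the probability of their intersection is at least the product of their probabilities. Each complement has probability $O(q)$, and $q\int\omega=O(1)$. Therefore (2.3) gives

$$
P\big(S_k/v_k\le x-h_k/x\text{ for all }k\in F\big)\ge\exp\Big(-q\int\omega\Big)-o(1).\tag{2.5}
$$

We next replace the maximum in $\omega$ by a single term, chosen independently of $z$. For $s\in I$, let $k(s)$ and $\bar k(s)$ be the first and last $k\in F$ with $|s-\log v_k|\le\delta$. By the Lipschitz property,

$$
\omega(s)\le e^{g_Q(c_{k(s)},z)}+C\big\{\varepsilon_n+\delta+\log(r_{\bar k(s)}/r_{k(s)})\big\}.
$$

An increment $\log(r_k/r_{k-1})$ enters the last term only when $|s-\log v_k|\le\delta$. These increments sum to at most $2\log N$, so

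$$
\int_I\log(r_{\bar k(s)}/r_{k(s)})\,ds\le4\delta\log N.
$$

It follows that

$$
\int\omega\le\Phi(z)+o(\log N),\qquad\text{where }\ \Phi(z)=\int_Ie^{g_Q(c_{k(s)},z)}\,ds.
$$

Let $\tilde\Phi$ be the analogous function for $F'$. Lemma 2.1, (2.5) and independence give

$$
P\Big(\max_{\mathcal K}U_k\le x\Big)\ge E\exp\{-q\Phi(Z)-q\tilde\Phi(-Z)\}-A^{-2}-o(1).
$$

Since $Z$ is a weighted sum of random signs with variance at most one, $Ee^{g(c,\pm Z)}\le1$ for every $c$. By Jensen's inequality, the expectation above is at least $\exp\{-q(1+e^{-Q})(|I|+|I'|)\}$. Now let $n\to\infty$, and then $A,Q\to\infty$.

It remains to pass from $U_k$ to $T_{k,n}$. Here $V_k=v_k$, and Hoeffding's inequality gives

$$
P(S_k^2>\sqrt k\,V_k^2)\le2e^{-\sqrt k/2}.\tag{2.6}
$$

Since $k_n\to\infty$, with probability $1-o(1)$ we have, for all $k\in\mathcal K$,

$$
D_k\ge(1-k^{-1/2})v_k^2,\qquad D_k'\ge(1-(n-k)^{-1/2})w_k^2.
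$$

On this event $T_{k,n}^+\le(1+L^{-2})U_k^+$ whenever $\min(k,n-k)\ge L^4$. This factor amounts to changing $t$ by $o(1)$. For the remaining indices, at most $2L^4$ in number, $T_{k,n}^+\le2U_k^+$. They are negligible because $P(U_k>x/2)\le e^{-x^2/8}=o(L^{-4})$. $\square$

**Proof of Theorem 1.1.** As in Efron (1969), we condition on $|X_1|,\dots,|X_n|$, so that the signs are independent and symmetric. If all the magnitudes vanish, then $M_n=0$. Otherwise, Lemma 2.3 applies with $\sigma_i=|X_i|/V_n$. Since $q(|I|+|I'|)\le2e^{-t}+o(1)$, the upper bound follows.

For the lower bound we use Theorem 1.3(a), which is proved independently below. Replacing $k_n$ by $\max(k_n,\lceil L^7\rceil)$ can only decrease $M_n$, and changes $\log N$ by a factor $1+o(1)$. So we may assume that $k_n\ge L^7$.

Take normal observations with $\sigma_i^2$ proportional to $\min(i,n+1-i)^\gamma$, where $0\le\gamma<1$. For $p=4$ we have $\Delta_n=O(1/k_n)$, so (1.4) holds. For $k_n\le k\le n/2$,

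$$
\frac{\sigma_k^2}{v_k^2}=\frac{1+\gamma+o(1)}{k},\qquad c_k\le C\sqrt L\,(k/n)^{(1-\gamma)/2}.
$$

Thus $c_k\to0$ uniformly for $k\le nL^{-2/(1-\gamma)}$, and all larger $k$ together contribute $O(\log L)$ to $\sum_k\sigma_k^2/v_k^2$. The same holds at the other end. Hence $\Lambda_n(z)\to1+\gamma$, that is,

$$
G_n\xrightarrow{d}G+\log(1+\gamma).\tag{2.7}
$$

Letting $\gamma\uparrow1$ completes the proof. $\square$

**Proof of Theorem 1.2.** The lower bound is (2.7) with $\gamma=0$.

For the upper bound, we again condition on the magnitudes. Put $p_k=X_k^2/V_k^2$. If $k-1,k\in F$, then the interval around $\log v_k$ adds to $I$ a length

$$
\min\{2\delta,-\tfrac12\log(1-p_k)\}\le\frac{p_k}{2(1-4\delta)}.
$$

Therefore $|I|\le2\delta+(\tfrac12+o(1))\sum_{k_n<k\le n}p_k$.

Let $\mathcal G_k$ be generated by the order statistics of $X_1^2,\dots,X_k^2$ and by $X_{k+1}^2,\dots,X_n^2$. These $\sigma$-fields decrease in $k$, and $p_k$ is $\mathcal G_{k-1}$-measurable. By exchangeability, $E(p_k\mid\mathcal G_k)\le1/k$. The differences $p_k-E(p_k\mid\mathcal G_k)$ are orthogonal, with second moments at most $Ep_k^2\le1/k$. Chebyshev's inequality gives

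$$
P\Big(\sum_{k_n<k\le n}p_k>\log N+(\log N)^{3/4}\Big)\le(\log N)^{-1/2}.
$$

With reflection, we get $|I|+|I'|\le(1+o(1))\log N$ with probability $1-o(1)$, uniformly over $\mathcal E_n$. Lemma 2.3 gives the upper bound.

For (1.2), note that (2.1) implies

$$
|T_{k,n}|\le|S_k|/\sqrt{D_k}+|S_n-S_k|/\sqrt{D_k'}.
$$

The first term does not depend on $n$, and is a.s. finite because the distribution is continuous. Its maximum over $2\le k<k_n$ is therefore $o_P(\sqrt L)$ if $k_n\le\log\log n$ grows slowly enough. The maximum of the second term is $O_P(L^{1/4})$, by Hoeffding's inequality applied conditionally on the magnitudes. By reflection, all indices outside $\mathcal K$ are negligible. Since $\log N\sim\log n$, (1.2) follows. $\square$

Theorem 1.3 requires one more lemma. Let $Y(s)=e^{-s}W(e^{2s})$ be the stationary Ornstein–Uhlenbeck process with covariance $e^{-|s|}$. Its strong mixing coefficient at lag $d$ is at most $e^{-d}$. The theorem of Darling and Erdős (1956) for this process states that, for fixed $h$,

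$$
P\Big(\sup_{[-\log N,\,0]}Y\le x-h/x\Big)\to\exp(-e^{h-t}).\tag{2.8}
$$

Put $\beta=1/\lceil L^{1/8}\rceil$, and call the intervals $[j\beta,(j+1)\beta)$, $j\in\mathbb Z$, *cells*.

**Lemma 2.4.** *Uniformly over families $\mathcal J$ of cells in $[-\log N,0]$ and over numbers $|h_J|\le C$,*

$$
P\Big(\sup_JY\le x-h_J/x\text{ for all }J\in\mathcal J\Big)=\exp\Big(-q\beta\sum_{J\in\mathcal J}e^{h_J}\Big)+o(1).
$$

**Proof.** Since $\delta=o(\beta)$, Lemma 2.2 shows that the level $x-h/x$ is exceeded in a given cell with probability at most $(1+o(1))q\beta e^h$.

Group the cells into blocks of length $\ell=\lceil L^3\rceil$, separated by gaps of length $\lceil L^2\rceil$. An exceedance in a gap or in an incomplete block has probability $o(1)$. By mixing, the blocks can be treated as independent, with total error $O(e^{-L^2}\log N)=o(1)$.

Applied to (2.8), this shows that $x-h/x$ is exceeded in a given block with probability $(1+o(1))q\ell e^h$. By subadditivity, the probability for one cell is then asymptotic to $q\beta e^h$. By monotonicity, this holds uniformly for $|h|\le C$.

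In a given block, let $\chi$ count the cells where $x-C/x$ is exceeded. Then

$$
E(\chi-1)^+=E\chi-P(\chi\ge1)=o(q\ell).
$$

Let $\chi'\le\chi$ count the cells $J\in\mathcal J$ of this block where $x-h_J/x$ is exceeded. Summing over the cells of $\mathcal J$ in the block,

$$
P(\chi'\ge1)=E\chi'-E(\chi'-1)^+=q\beta\sum e^{h_J}+o(q\ell).
$$

Multiplying the complementary probabilities over all blocks proves the lemma. $\square$

**Proof of Theorem 1.3.** (a) Let $\zeta_i$ be independent and centered, let $d_i>0$ be nondecreasing, and let $1<\rho\le2$. Summation by parts and the inequalities of Doob and von Bahr–Esseen give

$$
P\Big(\max_k d_k^{-1}\Big|\sum_{i\le k}\zeta_i\Big|>\varepsilon\Big)\le C\varepsilon^{-\rho}\sum_i d_i^{-\rho}E|\zeta_i|^\rho.\tag{2.9}
$$

First take $\zeta_i=X_i^2-\sigma_i^2$, $d_i=v_{i\vee k_n}^2$ and $\rho=p/2$. This gives $V_k^2/v_k^2=1+o_P(L^{-3})$ uniformly on $\mathcal K$.

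Next take $\zeta_i=X_i$, $d_i=\sqrt i\,v_{i\vee k_n}$ and $\rho=2$. By Hölder's inequality, the sum in (2.9) is $O(\Delta_n^{2/p})=o(L^{-3})$. Hence $S_k^2/(kv_k^2)=o_P(L^{-3})$ uniformly on $\mathcal K$.

Hölder's inequality also gives $1\le\Delta_n^{2/p}k_n^{1-2/p}$, so $k_n\ge L^6$ eventually. These estimates and their reflections show that $T_{k,n}=(1+o_P(L^{-3}))U_k$ uniformly on $\mathcal K$. The proposed approximation is uniformly Lipschitz in $t$, so it suffices to treat $\max_{\mathcal K}U_k$.

By the Skorokhod embedding we may write $S_k=W(\tau_1+\dots+\tau_k)$, where the $\tau_i$ are independent, $E\tau_i=\sigma_i^2$ and $E\tau_i^{p/2}\le C\sigma_i^p$. By (2.9), $\tau_1+\dots+\tau_k=v_k^2(1+o_P(L^{-3}))$ uniformly on $F$. On $[-\log N-1,1]$, the supremum of $|Y|$ is $O_P(\sqrt L)$, and its modulus of continuity at lag $L^{-3}$ is $O_P(1/L)$. Therefore

$$
\max_{k\in F}|S_k/v_k-Y(\log v_k)|=o_P(1/x).
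$$

Moreover, uniformly on $\mathcal K$,

$$
\log v_k-\log v_{k-1}=(1+o(1))\frac{\sigma_k^2}{2v_k^2}=o(L^{-3}).\tag{2.10}
$$

So on each cell inside the interval spanned by $\{\log v_k:k\in F\}$, the maximum of $S_k/v_k$ equals $\sup Y+o_P(1/x)$, uniformly over these cells.

Call such a cell $J$ *good* if $\log r_k$ varies by at most $\sqrt\beta$ over the indices with $\log v_k\in J$. The other cells, together with the two partial cells at the ends, have total length $O(\sqrt\beta\log N)$. They contain an exceedance of any level $x-C/x$ with probability $o(1)$. On a good cell, $\log c_k$ varies by $o(1)$; let $c_J$ be one of the values of $c_k$ there.

Condition on $Z=z$, with $|z|\le A$. By Lemma 2.1(ii) and (iii), the event $\{\max_FU_k\le x\}$ lies, up to the exceptional event, between two events that depend only on $z$ and $(X_i)_{i\le k_-}$. For the smaller event, apply Lemma 2.4 to all good cells. For the larger, apply it to the good cells with $g(c_J,z)\ge1-Q$. Both events then have probability

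$$
\exp\Big(-q\beta\sum_{J\text{ good}}e^{g(c_J,z)}\Big)+O(e^{-Q})+o(1).
$$

By (2.10),

$$
\beta\sum_{J\text{ good}}e^{g(c_J,z)}=\sum_{k\in F}\frac{\sigma_k^2}{2v_k^2}e^{g(c_k,z)}+o(\log N).
$$

The last sum may be extended to $\mathcal K$. Indeed, indices with $v_k>\delta$ contribute $O(\log L)$. Indices with $v_k\le1/N$ have $c_k\ge a(N)/(Nv_k)$, and contribute $o(1)$ by (2.10).

The argument for $F'$ is the same. Independence and Lemma 2.1(i) now give, after letting $A,Q\to\infty$,

$$
P\Big(\max_{\mathcal K}U_k\le x\Big)=E\exp\{-e^{-t}\Lambda_n(Z)\}+o(1).
$$

The parts of $\Lambda_n$ coming from $F$ and $F'$ are equicontinuous on compact sets, and the rest tends to zero uniformly there. By (1.4) and Lyapunov's theorem, $Z\xrightarrow{d}\xi$. This proves (a).

(b) Let $\nu_n$ put mass $\sigma_k^2/(2v_k^2\log N)$ at $c_k$, for each $k\in F$. Define $\nu_n'$ by reflection. By (2.10), each has total mass at most $1+o(1)$. Pass to a subsequence along which both converge vaguely on $[0,\infty)$. Since $e^{g(c,z)}\to0$ as $c\to\infty$, part (a) gives (1.5).

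For the converse, first let $\nu$ have finitely many atoms $c^{(j)}>0$, with masses $m_j$ and $\sum_jm_j<1$. For $k_n\le k\le n/2$, choose $\log c_k$ to be a $\frac12$-Lipschitz function of $\log r_k$ such that:

- $c_k=c^{(j)}$ on a stretch of $\log r_k$ of length $m_j\log N$, for each $j$;
- $c_k=\sqrt2\,a(N)$ elsewhere, including at $k=\lfloor n/2\rfloor$, apart from transitions of length $O(\log L)$.

Then $v_k=a(N)r_k/c_k$ is increasing, $\sigma_k^2/v_k^2=O(1/k)$, and $v^2_{\lfloor n/2\rfloor}=\frac12-O(1/n)$. Take the first $k_n$ variances equal. Construct the right half in the same way from a measure $\nu'$ of the same type. If $n$ is odd, give the remaining variance to the middle observation.

For $p=4$ we have $\Delta_n=O(1/k_n)$ with an absolute constant, and (a) gives the limit (1.5). General $\nu,\nu'$ follow by weak approximation and a diagonal argument. $\square$

## 3. Proofs of Proposition 1.1 and Theorem 1.4

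Put $f(y)=y-y^2/2$. As in Shao (1997), we linearize self-normalized events through

$$
\frac{(S^+)^2}{2V^2}=\sup_{\lambda\ge0}\big(\lambda S-\lambda^2V^2/2\big).\tag{3.1}
$$

**Proof of Proposition 1.1.** If $E|e_1|^3<\infty$, then $Ee^{f(\lambda e_1)}=1-\lambda^3Ee_1^3/3+o(|\lambda|^3)$ as $\lambda\to0$. This proves the assertion about skewness.

By reflection, we may assume that $\lambda>0$. Since $Ef(\lambda e_1)<0$, there is $\theta\in(0,1)$ with $Ee^{\theta f(\lambda e_1)}=1$. Under the law tilted by $e^{\theta f(\lambda e_1)}$, the variable $f(\lambda e_1)$ has a mean $m_\theta>0$. Choose $\kappa>0$ with $\theta(1+3\kappa)<1$, and let $m=\lceil(1+2\kappa)L/m_\theta\rceil$. The law of large numbers under the tilted law gives

$$
P\Big(\sum_{i\le m}f(\lambda e_i)\ge(1+\kappa)L\Big)\ge\tfrac12e^{-\theta(1+3\kappa)L}.
$$

Call a block of $m$ errors *successful* if this event occurs for it. By (3.1), a successful block has self-normalized sum at least $(2(1+\kappa)L)^{1/2}$. Its sum is at least $L/\lambda$, so its sum of squares is at least one for large $n$.

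Place $\lfloor\log N/(4L^2)\rfloor$ consecutive blocks immediately after $k_n$. Let $\sigma_i=e^{jL^2}$ on the $j$th block, and $\sigma_i=0$ outside the blocks. With probability tending to one, some block $j$ is successful, and the sum of $|e_i|$ over all blocks is at most $e^{2L}$.

Let $k$ be the last index of block $j$. Then $r_k\le N^{-1/2}$. In the numerator and denominator of (2.1), earlier blocks contribute $O(e^{(j-1)L^2+2L})$ and later blocks contribute $O(N^{-1/4}e^{2L})$. Both are $o(e^{jL^2})$. Since $D_k\le(1+o(1))V_k^2$, we get

$$
T_{k,n}\ge(1-o(1))(2(1+\kappa)L)^{1/2}.
$$

Hence $G_n\xrightarrow{P}\infty$. $\square$

From now on $L=\log\log n$, $m_0=\lceil e^{L^2}\rceil$ and $B=V_n/n$. If $yP(|X|>y)\to\bar c>0$, then $Ee^{-sB^2}\to\exp(-\bar c\sqrt{\pi s})$, that is,

$$
B^2\xrightarrow{d}\frac{\pi\bar c^{\,2}}{2\xi^2}.\tag{3.2}
$$

For Theorem 1.4(a) we may take $\mu=0$ and $c=1$. Truncation at $y$ and symmetry then give

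$$
P(|S_k|+V_k>y)\le Ck/y.\tag{3.3}
$$

**Lemma 3.1.** *Under these assumptions, fix $\varrho>0$ and put*

$$
R_n(\varrho)=\max_{m_0\le k\le n/m_0}\frac{S_k^+}{(V_k^2+\varrho^2k^2)^{1/2}}.
$$

*Then*

$$
\frac{2L}{R_n(\varrho)^2}-\log L-\log\log L\ \xrightarrow{P}\ z_\varrho:=\log(\varrho^2/\pi)-1.
$$

**Proof.** Fix $z\in\mathbb R$ and put

$$
u=\frac{L}{\log L+\log\log L+z},\qquad\theta=\log u+2\log\log u+\log\frac{\varrho^2}{\pi},\qquad\psi=e^{\theta/2}\Big(\frac{2\pi}{\theta}\Big)^{1/2}.
$$

Then

$$
\psi^2\sim2\theta\varrho^2u,\qquad(\theta-1)u=L+(z_\varrho-z+o(1))u.\tag{3.4}
$$

We claim that, uniformly for bounded $h$ and $0<\lambda\le e^{-L^2/2}$,

$$
Ee^{(\theta+h)f(\lambda X)}-1=(1+o(1))e^{h/2}\lambda\psi,\qquad Ef(\lambda X)^2e^{(\theta+h)f(\lambda X)}=O(\lambda\psi).\tag{3.5}
$$

By Taylor's formula and symmetry, the region $|\lambda X|\le\frac14$ contributes $O(\lambda\theta^2e^{\theta/4})$ to $E(e^{(\theta+h)f(\lambda X)}-1)$. The region $\lambda X<-\frac14$ contributes $O(\lambda)$. Uniformly for $s\ge\frac14$, the tail assumption gives $P(\lambda X>s)=\lambda(1/s+o(1/\theta))$. Since $f(s)=\frac12-\frac12(s-1)^2$, integration by parts shows that the region $\lambda X>\frac14$ contributes

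$$
\lambda e^{(\theta+h)/2}\Big(\int_{1/4}^\infty e^{-(\theta+h)(s-1)^2/2}\frac{ds}{s^2}+o(1/\theta)\Big)+O(\lambda).
$$

Laplace's method proves the first part of (3.5). The second part follows from the same estimates and

$$
f(s)^2e^{(\theta+h)f(s)}\le Ce^{\theta/4}(s^2\wedge1)+e^{(\theta+h)f(s)}\mathbf 1\{s>\tfrac14\}.
$$

*Upper bound.* Let $z<z_\varrho$. Cover $[m_0,n/m_0]$ by $O(u\log n)$ intervals $[m,(1+1/u)m]$. By (3.3), with probability tending to one, $V_k\le me^{u^2}$ throughout each of them.

Suppose that $S_k\ge\{2u(V_k^2+\varrho^2k^2)\}^{1/2}$ for some $k$ in such an interval. Round $\{2u/(V_k^2+\varrho^2k^2)\}^{1/2}$ down to a number $\lambda$ of the form $e^{-j/u}$, $j\in\mathbb Z$. For each interval there are $O(u^3)$ possible values of $\lambda$, all at most $e^{-L^2/2}$, and

$$
\sum_{i\le k}f(\lambda X_i)\ge u-1+\lambda^2\varrho^2m^2/2.
$$

For fixed $\lambda$, Doob's inequality and (3.5) bound the probability that this happens in the interval by

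$$
\exp\big\{-\theta(u-1)-\theta\varrho^2(\lambda m)^2/2+(1+o(1))\lambda m\psi\big\}\le e^{-(\theta-1)u+o(u)}.
$$

Here we maximized over $\lambda m$ and used (3.4). Summing over the $O(u^4e^L)$ choices, and using (3.4) again, we get $P(R_n(\varrho)\ge\sqrt{2u})\to0$.

*Lower bound.* Let $z>z_\varrho$. For $m\ge m_0$, take $\lambda=(2u/\theta)^{1/2}/(\varrho m)$, so that $\lambda m\psi\sim2u$. Put

$$
\Theta(h)=m\log Ee^{(\theta+h)f(\lambda X)}.
$$

By (3.5), $\Theta(h)/u\to2e^{h/2}$, uniformly in $m$. By convexity, $\Theta'(h)/u\to e^{h/2}$. So there is $h=o(1)$ with $\Theta'(h)=u+u/\theta+u^{2/3}$.

Under the law tilted with parameter $\theta+h$, the sum $\sum_{i\le m}f(\lambda X_i)$ has this mean. By (3.5), its variance is $O(u)$. Chebyshev's inequality and a change of measure give

$$
P\Big(\sum_{i\le m}f(\lambda X_i)\ge u+\frac u\theta\Big)\ge\tfrac12e^{\Theta(h)-(\theta+h)(u+u/\theta+2u^{2/3})}=e^{-(\theta-1)u+o(u)}.
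$$

Since $\lambda^2\varrho^2m^2/2=u/\theta$, this event implies $S_m\ge\{2u(V_m^2+\varrho^2m^2)\}^{1/2}$, by (3.1).

Apply this to the disjoint stretches $(m_0^{j-1},m_0^j]$ with $j\ge2$ and $m_0^j\le n/m_0$. There are $(1+o(1))e^L/L^2$ of them. By (3.4), the event occurs on at least one, with probability tending to one. By (3.3), with probability tending to one we also have

$$
|S_{m_0^{j-1}}|+V_{m_0^{j-1}}\le m_0^j/L
$$

for all these $j$. Hence $R_n(\varrho)\ge\sqrt{2u}\,(1-O(1/L))$ with probability tending to one. The two bounds prove the lemma. $\square$

**Proof of Theorem 1.4.** (a) Consider $k\le n/2$. We have $\max_{k\le n}|S_k|=O_P(n)$, while $(V_n^2-V_{\lfloor n/2\rfloor}^2)/n^2$ is bounded away from zero in probability. Thus $(S_n-S_k)/\sqrt{D_k'}=O_P(1)$ uniformly, and

$$
T_{k,n}=\frac{S_k}{(D_k+r_k^2D_k')^{1/2}}+O_P(1).
$$

By (2.6) and the Borel–Cantelli lemma, $D_k/V_k^2=1+O(k^{-1/2})$ a.s. Since the distribution is continuous, it follows that $\sup_{k\ge2}V_k^2/D_k<\infty$ a.s.

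On each of the ranges $2\le k\le m_0$ and $n/m_0\le k\le n/2$, the variable $\log V_k$ increases by $O_P(L^2)$. Applying (2.4) conditionally on the magnitudes, we find that these ranges contribute only $O_P(L^{1/4})$ to the maximum.

On the remaining range, $r_k^2D_k'=(1+o_P(1))B^2k^2$ uniformly. Since $R_n(\varrho)$ is monotone in $\varrho$, Lemma 3.1 holds uniformly on compact subsets of $(0,\infty)$. By (3.2), it therefore applies with $\varrho=(1+o_P(1))B$. An additive error $O_P(1)$ in $R_n$ changes $2L/R_n^2$ by $o_P(1)$.

The same argument applies to $k>n/2$ by reflection, with the same $B$. Consequently,

$$
\frac{2L}{(M_n^*)^2}-\log L-\log\log L=\log(B^2/\pi)-1+o_P(1).
$$

Now use (3.2) with $\bar c=2$.

(b) Put $d=c_+-c_-$ and $m(y)=EX\mathbf 1\{|X|\le y\}$, so that $m(y)=(d+o(1))\log y$.

For $2^{j-1}<k\le2^j$, truncate the observations at $2^j$. By the Cauchy–Schwarz inequality, the large terms contribute at most $V_k\,\#\{i\le2^j:|X_i|>2^j\}^{1/2}$ to $|S_k|$. Doob's inequality controls the centered small terms, and $|m(k)-m(2^j)|\le C$. Thus $|S_k-km(k)|\le\zeta_j(V_k+k)$, where $E\zeta_j^2\le C$. It follows that

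$$
\max_{k\le n}\frac{|S_k-km(k)|}{V_k+k}=O_P(\sqrt{\log n}).\tag{3.6}
$$

Since $EX^2=\infty$, truncation at a fixed level and the Cauchy–Schwarz inequality give $S_k^2/(kV_k^2)\to0$ a.s. Hence $V_k^2/D_k$ tends to one and is bounded over $k\ge2$, a.s.

Put $s_k^2=D_k/k^2+D_k'/(n-k)^2$. Then $\min_ks_k\ge(1-o_P(1))B$. To see this, use only the longer sample if $\min(k,n-k)\le\sqrt n$, and both samples otherwise. By (3.6) and its reflection, uniformly in $k$,

$$
T_{k,n}=\frac{m(k)-m(n-k)}{s_k}+O_P(\sqrt{\log n}).
$$

Hence $M_n^*/\log n\le|d|/B+o_P(1)$.

For the reverse inequality we may assume, by reflection, that $d<0$. By (3.2) and the Hewitt–Savage law, $\liminf_kV_k/k=0$ a.s. At the first $k\ge2$ with $V_k\le\varepsilon k$, we obtain

$$
\frac{T_{k,n}}{\log n}\ge\frac{|d|}{(2\varepsilon^2+B^2)^{1/2}}-o_P(1).
$$

Since $\varepsilon>0$ is arbitrary, $M_n^*/\log n=|d|/B+o_P(1)$. Now (3.2) with $\bar c=c_++c_-$ completes the proof. $\square$
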